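# The Communication Cost of an Unknown Heterogeneity Gap in Federated Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated contextual cascading bandits in which $M$ agents contact a server asynchronously, and their users form at most $J$ hidden clusters separated by a gap $\gamma$. We ask how much communication it costs not to know $\gamma$. For fixed feature and list parameters, we determine up to constant factors the number of contacts needed to come within a polylogarithmic factor of the minimax regret. For $J\le\sqrt M$ and polynomial horizons $T\ge M^3$, a known gap takes $\Theta(\log\log M)$ contacts per agent, while an unknown gap takes
$$\Theta\Big(\log\log M+\min\Big\{\sqrt J,\ \frac{\log M}{\log\log M}\Big\}\Big).$$
If contact times may not depend on the observed data, $\sqrt J$ becomes $J$. The upper bound rests on a moment test by which an agent certifies that an old download is still useful. The lower bound nests moment-matching constructions at $\sqrt J$ scales.

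## 1 Introduction

Recommendation services often run on many devices, each showing ranked lists to one user. Devices whose users share a preference can learn faster by pooling their clicks. They must first discover who those users are, and both discovery and pooling require communication.

Yang et al. (2024) model this as *federated contextual combinatorial cascading bandits* (FedC³B). Users belong to hidden clusters whose preference vectors differ by at least an unknown $\gamma$. Because $\gamma$ is unknown, no agent knows when the clusters will become distinguishable. Their algorithm therefore supplements the usual determinant trigger with *auxiliary* contacts, made at random times or on a doubling schedule.

This raises a question about the problem itself: **does an unknown gap force additional communication, and if so, how much?**

We show that it does, provided one asks for the optimal dependence of the regret on $\gamma$. The extra cost per agent grows as the square root of the number of clusters, until it saturates at a level exponentially larger than the known-gap cost.

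### 1.1 Our Contributions

**Algorithmic Framework.** We give FedC³Cert, which knows neither $J$ nor $\gamma$. An agent downloads moments of the preferences of nearby users. As its own estimate improves, it reweights these old moments to cancel the clusters it has since ruled out. Apart from a sparse fixed schedule, it downloads again only when this fails.

**Theoretical Analysis.** For fixed feature and list parameters, the regret is $\tilde O(\sqrt{JT}+\min\{M/\gamma,\sqrt{MT}\})$. The number of contacts is $O(M(\log\log M+\sqrt J))$, uniformly in the horizon and the dimension.

**Matching Lower Bounds.** We prove lower bounds that match up to constant factors for a known gap, for an unknown gap, and for an unknown gap with data-independent contact times. They cover every loss factor in the regret from polylogarithmic to a small power of $M$.

| Algorithm | Gap | Regret, up to logarithms | Contacts |
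|---|---|---|---|
| CLUB-cascade (2018) | unknown | $\sqrt{JT}+M/\gamma^2$ | $O(T)$ |
| FedC³UCB-H (2024) | unknown | $\sqrt{JT}+M/\gamma^2$ | $O(M^2\log T+\log^2T)$ |
| Ours, oblivious | unknown | $\sqrt{JT}+M/\gamma^2$ | $O(M\log L)$ |
| Ours | known | $\sqrt{JT}+M/\gamma$ | $\Theta(M\log L)$ |
| Ours, oblivious | unknown | $\sqrt{JT}+M/\gamma$ | $\Theta(M(\log L+\min\{J,L\}))$ |
| Ours, FedC³Cert | unknown | $\sqrt{JT}+M/\gamma$ | $\Theta(M(\log L+\min\{\sqrt J,L\}))$ |

*Table 1: Guarantees for fixed feature and list parameters, with $L=\log M/\log\log T$, in the range of Theorem 2. A $\Theta$ marks a matching lower bound. "Oblivious" means that contact times do not depend on features or clicks.*

## 2 Related Work

**Cascading Bandits and Online Clustering.** Cascading bandits were introduced by Kveton et al. (2015), and clustering of bandits by Gentile et al. (2014). Li and Zhang (2018) combine them, and Yang et al. (2024) give the asynchronous model used here (rows 1 and 2 of Table 1). Under weaker conditions on the contexts, Li et al. (2025) obtain clustering costs proportional to $\gamma^{-2}$ for a known gap and $\gamma^{-5}$ for an unknown one. Ghosh et al. (2021) also adapt to an unknown separation. These works do not give lower bounds on the communication that adaptation requires.

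**Federated and Batched Bandits.** For homogeneous users, Wang et al. (2020) obtain horizon-free communication with finitely many arms. He et al. (2022) treat asynchronous linear bandits, with $\tilde O(dM^2)$ contacts and an $\Omega(M/\log(T/M))$ lower bound.

Our $\log L$ term adapts the doubly exponential grids of Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019). The closest analogue of our separation also comes from batched bandits. There, minimax regret takes about $\log\log T$ batches, whereas adapting to the gap between *arms* takes $\Omega(\log T/\log\log T)$ (Gao et al. 2019). Karpov and Zhang (2024) prove collaborative versions of the latter bound. Our gap is between *users*. Its cost comes from estimating a mixture, which produces the dependence on $J$.

**Finite Mixtures.** A $J$-atom mixing distribution can be learned from $M$ samples only at rate $M^{-1/(4J-2)}$ (Heinrich and Kahn 2018; Wu and Yang 2020). We borrow moment matching and polynomials that vanish on atoms from this literature; see also Lindsay (1989). Estimating population moments by products of independent observations appears in Tian et al. (2017). Reweighting by a squared polynomial is familiar from sum-of-squares rounding (Barak et al. 2014). Our additions are the communication test, its amortized analysis, and the nested lower bound.

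## 3 Problem Setup

**Notations.** We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. The norm $\|\cdot\|$ is Euclidean on the entries of vectors, matrices and tensors. The map $\Pi_{y,s}$ is projection onto the closed ball with center $y$ and radius $s$. Total variation distance is denoted TV.

**Federated Contextual Cascading Bandits.** There are $M\ge2$ users, each with its own agent, and $T\ge M$ rounds. Put $n=T/M$. User $u$ has an unknown $\theta_u\in\mathbb R^d$ with $\|\theta_u\|\le1$.

In round $t$, user $u_t$ arrives with $I$ items, whose features $x_{t,i}$ lie in the unit ball. The agent shows an ordered list of $K$ distinct items. Items are attractive independently, with probabilities $\bar w_t(i)=\langle\theta_{u_t},x_{t,i}\rangle\in[0,1]$. The agent observes the position of the first attractive item, if there is one. The expected reward of a list $\mathbf a$ is $1-\prod_{i\in\mathbf a}(1-\bar w_t(i))$.

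**Assumption 1 (Heterogeneity gap).** The vectors $\theta_u$ take at most $J$ distinct values, called *centers*. Any two centers are at distance at least $\gamma\in(0,2]$.

**Assumption 2 (Random arrivals).** The users $u_t$ are independent and uniform.

**Assumption 3 (Item regularity).** Features are i.i.d. from an unknown distribution, independently of arrivals. For a known $\lambda>0$ and all unit vectors $v$, we have $\mathbb E\min_{i\le I}\langle v,x_{t,i}\rangle^2\ge\lambda$.

Let $\mathcal P(J,\gamma)$ be this class of instances, and let $m_u$ be the size of $u$'s cluster.

**Remark.** Yang et al. (2024) derive the inequality in Assumption 3 from their regularity condition, with $\lambda=\tilde\lambda_x$. It also holds with $\lambda=\lambda_x^I$ whenever $\mathbb E[xx^\top]$ has least eigenvalue at least $\lambda_x$. Indeed, the expectation equals $\int_0^1\Pr(\langle v,x\rangle^2>t)^I\,dt$, to which Jensen's inequality applies.

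**Learning Objective.** The regret $\mathrm{Reg}(T)$ is the expected total shortfall in reward relative to the best list in each round. Our benchmark, justified by Proposition 1, is
$$R^*(J,\gamma)=\sqrt{JT}+\min\{M/\gamma,\sqrt{MT}\}.$$
An algorithm is *$\Lambda$-optimal at $(J,\gamma)$* if its regret is at most $\Lambda R^*(J,\gamma)$ throughout $\mathcal P(J,\gamma)$.

**Communication model.** After acting, the arriving agent may choose to *contact* the server and exchange messages with it. This is its only source of information about other users. Agents know $M$, $T$ and the round number. As in Yang et al. (2024), $\mathrm{Com}(T)$ is the expected number of rounds with a contact.

An algorithm is *oblivious* if its contact times depend only on the arrivals and its random bits. The two auxiliary triggers of Yang et al. are of this kind, although their determinant trigger is not.

## 4 The Proposed Algorithm

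FedC³Cert has three components. Set
$$\iota=\lceil\log(2dT)\rceil,\quad H=\lceil\tfrac12\log M\rceil,\quad D=2\iota+2,\quad \tau=\lceil20Md\iota/\lambda\rceil,\quad \eta=240\sqrt{dM\iota}.$$
An integer parameter $g\ge\log(d\iota)$ trades regret for communication.

**Agent-side action selection.** Time is divided into epochs $e=1,\dots,E$. Epoch $e$ consists of $D+1$ blocks of $4^e\tau$ rounds, and the last epoch may be cut short. Note that $E\le\iota$.

Throughout epoch $e+3$, agent $u$ shows the $K$ items with the largest values of $\langle\hat\theta_{u,e},x\rangle$, in decreasing order with a fixed tie-breaking rule. In the first three epochs it uses the zero vector.

In block $j\in\{0,\dots,D\}$ of epoch $e$, the agent regresses its first-position clicks on the corresponding features by ordinary least squares. Call the result $Y^j_{u,e}$, taken to be zero if the design is singular. These $D+1$ vectors form its *record* for the epoch.

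**Server-side local moments.** Each agent independently becomes a *scout* for epoch $e$ with probability $1/\iota$. Scouts upload their records at their first arrival in epoch $e+1$.

To *download* for epoch $e$, agent $u$ sends its own record. With $c=Y^0_{u,e}$ and $\sigma=2^{-e}$, the server forms
$$S=\{u\}\cup\{\text{scouts }v:\|Y^0_{v,e}-c\|\le2\sigma\},\qquad \psi(x)=\frac1{\sqrt2}\Big(1,\frac{x-c}{4\sigma}\Big).$$
It returns the average $\bar y=|S|^{-1}\sum_{v\in S}Y^1_{v,e}$ and the symmetrized tensors
$$\hat\Psi_k=\mathrm{Sym}\sum_{v\in S}\psi(Y^1_{v,e})\otimes\cdots\otimes\psi(Y^k_{v,e}),\qquad k\in[D].$$
These estimate $\Psi_k=\sum_{v\in S}\psi(\theta_v)^{\otimes k}$. For fixed $d$, a message contains $\mathrm{polylog}(T)$ numbers.

**Asynchronous communication protocol.** The agent computes $\hat\theta_{u,e}$, for $e\le E-3$, at its first arrival in epoch $e+2$. We call this *stage $e$*. Put $y=Y^0_{u,e}$ and $s=2^{-e}$. Let $f\le e$ be the epoch of its latest download. The symbols $c,S,\psi,\bar y,\hat\Psi_k$ and $\sigma=2^{-f}$ now refer to that download.

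Take $0\le N\le\iota$ and a unit tensor $A\in(\mathbb R^{d+1})^{\otimes N}$. This defines a polynomial $q(x)=\langle A,\psi(x)^{\otimes N}\rangle$. Contracting the first $2N$ indices of $\hat\Psi_{2N+2}$ with $A\otimes A$ gives a matrix $\hat G$.

Let $v_0=(\sqrt2,0,\dots,0)^\top$ and $P=\sqrt2\,[\,c-y\mid4\sigma\,\mathrm{Id}_d\,]$, so that $v_0^\top\psi(x)=1$ and $P\psi(x)=x-y$. Then
$$\hat W_0=v_0^\top\hat Gv_0,\qquad \hat W_1=P\hat Gv_0,\qquad \hat W_2=\mathrm{tr}(P\hat GP^\top)$$
estimate, respectively,
$$W_0=\sum_{v\in S}q(\theta_v)^2,\qquad W_1=\sum_{v\in S}q(\theta_v)^2(\theta_v-y),\qquad W_2=\sum_{v\in S}q(\theta_v)^2\|\theta_v-y\|^2.$$
We call $A$ a *certificate* if
$$\hat W_0\ge\eta\sigma^2/s^2\quad\text{and}\quad\hat W_2\le9s^2\hat W_0.\tag{1}$$
In words, the reweighted population stands out from the noise and is concentrated near the agent's current estimate.

> **Algorithm 1: FedC³Cert, stage $e$ of agent $u$**
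>
> 1. If $e<E-H$, return $\hat\theta_{u,e}=y$.
> 2. Download for epoch $e$, and set $f=e$, if one of the following holds:
>    - (D1) the agent has never downloaded;
>    - (D2) $2e-f>E+g$;
>    - (D3) $e-f>g$ and no certificate exists.
> 3. If the stored download admits a certificate, choose one by a fixed rule. Put $\tilde y=y+\hat W_1/\hat W_0$ and return $\hat\theta_{u,e}=\Pi_{y,s}\big(\Pi_{\tilde y,\,2s^2/\sigma}(\bar y)\big)$.
> 4. Otherwise return $\hat\theta_{u,e}=\Pi_{y,s}(\bar y)$.

An agent that does not arrive during an epoch skips that epoch's steps and keeps its previous vector.

## 5 Theoretical Analysis

**Theorem 1.** On every instance in $\mathcal P(J,\gamma)$, FedC³Cert satisfies
$$\mathrm{Reg}(T)\le CK2^g\iota^4\Big(\sqrt{dJT/\lambda}+\min\Big\{\frac{dM}{\lambda\gamma},\sqrt{dMT/\lambda}\Big\}\Big),\tag{2}$$
$$\mathrm{Com}(T)\le CM\Big(1+\log(1+H/g)+\min\{\sqrt J,H/g\}\Big),$$
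where $C$ is an absolute constant.

For the next two results, fix $d\ge2$, $I>K\ge1$ and $0<\lambda\le(4d)^{-I}$. Constants may depend on these four parameters. Let $M$ be sufficiently large, $T\ge M^3$ and $J\le\sqrt M$.

**Proposition 1.** If $J\ge2$ and $\gamma\le1/(4J)$, every algorithm has regret $\Omega(R^*(J,\gamma))$ on some instance in $\mathcal P(J,\gamma)$, even with unlimited communication.

**Theorem 2 (Main result).** Let $\log^9T\le\Lambda\le M^{1/48}$ and $L=\log M/\log\Lambda$. The least achievable worst-case communication is as follows.

1. *Known gap.* For algorithms that are $\Lambda$-optimal at a given $(J,\gamma)$, with the worst case also taken over $\gamma$, it is
$$\Theta(M\log L).$$
2. *Unknown gap.* For algorithms that are $\Lambda$-optimal at $(J,\gamma)$ for all $\gamma$ simultaneously, it is
$$\Theta\big(M(\log L+\min\{\sqrt J,L\})\big).$$
3. *Unknown gap, oblivious contacts.* For oblivious algorithms with the guarantee in part 2, it is
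$$\Theta\big(M(\log L+\min\{J,L\})\big).$$

In each part, communication is measured on the instances covered by the regret guarantee. The lower bounds allow unbounded messages and knowledge of $J$ and the feature distribution.

**Discussion and Comparison.** Taking $\Lambda=\log^9T$ and $T=M^{O(1)}$ gives the rates in the abstract. Once $J\ge L^2$, not knowing the gap raises the cost per agent from $\log L$ to $L$. When $\log^2L\le J\le L$, reacting to the data saves a factor of order $\sqrt J$ over every oblivious schedule.

The extra cost is tied to the optimal term $M/\gamma$. If one accepts the term $M/\gamma^2$ of earlier work, then $O(M\log L)$ oblivious contacts suffice without knowledge of $\gamma$ (Appendix B).

Compared with FedC³UCB-H, Theorem 1 improves the communication bound and the dependence of the regret on $\gamma$. It does not improve every parameter: our leading term is $K\sqrt{dJT/\lambda}$, against their $d\sqrt{JKT}$, and we take $\lambda$ as an input. The results are information-theoretic. We have not optimized the constants or the running time of the certificate search.

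*Proof overview.* Every center other than $\theta_u$ is at distance at least $\gamma$ from it, so $\|\theta_v-\theta_u\|\le\|\theta_v-\theta_u\|^2/\gamma$ for all $v$. A reweighting with second moment $O(s^2)$ therefore has bias $O(s^2/\gamma)$, whatever $\gamma$ is. This is the accuracy needed for regret $\tilde O(1/\gamma)$ per agent.

For an agent in a large cluster, a download that is $\ell$ epochs old fails the test only if $(N+1)\ell=\Omega(\log M)$. Here $N$ counts the centers at the distance scales passed since the download. The values of $N$ sum to $O(J)$, and the values of $\ell$ sum to $O(\log M)$. Cauchy–Schwarz then allows only $O(\sqrt J)$ failures.

Conversely, $O(k)$ centers can conceal the position of a large cluster over a time window whose endpoints have ratio $M^{\Theta(1/k)}$. An oblivious algorithm can be tested on $k$ windows separately, using $O(k)$ centers each time. A general algorithm must face all $k$ windows in one instance, which takes $O(k^2)$ centers. Complete proofs are in the Appendix.

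## 6 Future Directions

Theorem 2 treats $d$, $K$, $I$ and $\lambda$ as fixed. It remains open whether the same number of contacts suffices for regret that is also optimal in these parameters. It would also be useful to find a practical certificate search, and to treat users with unequal arrival rates.

# Appendix

## A Analysis of the Regret and Communication Cost

### A.1 Regret Analysis

We first state three lemmas, which are proved in Section A.2.

**Lemma 1 (Concentration).** There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold for every user $u$ and complete epoch $e$. Here $\sigma=2^{-e}$, and $S,\hat\Psi_k$ are formed from the records for $e$, whether or not $u$ downloads them.

1. User $u$ arrives during the epoch, and $\|Y^j_{u,e}-\theta_u\|\le\sigma$ for all $j$.
2. The set $S$ contains at least $m_u/(100\iota^2)$ members of $u$'s cluster, and $\|\theta_v-\theta_u\|\le4\sigma$ for all $v\in S$.
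3. For all $k\in[D]$, $\|\hat\Psi_k-\Psi_k\|\le6\sqrt{\iota|S|}$.

**Lemma 2 (Estimation error).** On $\mathcal E$, the error $\varepsilon_{u,e}=\|\hat\theta_{u,e}-\theta_u\|$ is at most $2s$. At stages $e\ge E-H$, with $f$ taken after line 2:

1. If $\gamma>4\sigma$, then $\varepsilon_{u,e}\le340\iota^{3/2}\sigma/\sqrt{m_u}$.
2. If $\gamma\le4\sigma$, then $\varepsilon_{u,e}\le8\cdot2^{e-f}s^2/\gamma$. If a certificate also exists, then $\varepsilon_{u,e}\le40s^2/\gamma$.

The third lemma uses the size condition
$$M^{1/8}\ge48000\sqrt d\,\iota^{5/2}.\tag{3}$$
If (3) fails, then $H\le\log M\le148g$, because $g\ge\log(d\iota)\ge1$.

**Lemma 3 (Existence of a certificate).** Assume $\mathcal E$, (3), $m_u\ge M^{3/4}$ and $e-f\ge2$. Let $N$ be the number of centers whose distance from $\theta_u$ lies in $(s,4\sigma]$. If $(N+1)(e-f)\le H/48$, then a certificate exists.

*Proof of the regret bound in Theorem 1.* The reward is monotone and 1-Lipschitz in each listed click probability. The chosen list maximizes it under the estimated probabilities, clipped to $[0,1]$. An estimation error $\varepsilon$ therefore costs at most $2K\varepsilon$ per round.

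We claim that on $\mathcal E$,
$$4^e\varepsilon_{u,e}\le b_{u,e}:=\min\Big\{2^{e+1},\ 340\cdot2^g\Big(\frac{\iota^{3/2}2^E}{\sqrt{m_u}}+\frac1\gamma\Big)\Big\}.\tag{4}$$
The first bound is $\varepsilon_{u,e}\le2s$. For the second, if $e<E-H$, then $4^e\varepsilon_{u,e}\le2^e\le2^E/\sqrt M$. Otherwise, line 2 ensures that $2e-f\le E+g$, and that either $e-f\le g$ or a certificate exists. The two cases of Lemma 2 then give (4).

Put $\kappa=(D+1)\tau/M=O(d\iota^2/\lambda)$. Epoch $e+3$ has at most $64\kappa M4^e$ rounds. The bounds $b_{u,e}$ are deterministic and arrivals are uniform, so
$$\mathrm{Reg}(T)\le1+\min\{T,84\kappa M\}+128K\kappa\sum_u\sum_{e\le E-3}b_{u,e}.$$
If the sum is nonempty, epoch $E-1$ is complete. Hence $\kappa4^{E-1}\le n$ and $\kappa2^E\le2\sqrt{\kappa n}$.

The first bound in (4) now gives regret $O(K\sqrt{\kappa MT})$. Since $\sum_um_u^{-1/2}\le\sqrt{JM}$ and $\gamma\le2$, the second gives
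$$O\big(K2^g\iota\,(\iota^{3/2}\sqrt{\kappa JT}+\kappa M/\gamma)\big).$$
Together these prove (2). ∎

### A.2 Proofs of the Technical Lemmas

*Proof of Lemma 1.* Put $\delta=2^{-10\iota}$. Condition on the history before epoch $e$, which fixes every agent's ranking rule for that epoch.

*Part 1.* We use the matrix Chernoff bound (Tropp 2012). If independent $d\times d$ matrices satisfy $0\preceq X_t\preceq\mathrm{Id}$ and $\sum_t\mathbb EX_t\succeq\mu\,\mathrm{Id}$, then
$$\Pr\Big(\lambda_{\min}\Big(\sum_tX_t\Big)\le\mu/2\Big)\le d\exp(-\mu/8).$$
Apply it within a block to $X_t=\mathbf 1\{u_t=u\}x_tx_t^\top$, where $x_t$ is the first listed feature. Assumption 3 permits $\mu=20d\iota4^e$. Except with probability $\delta$, the Gram matrix $V$ thus satisfies $\lambda_{\min}(V)\ge10d\iota4^e$. In particular, $u$ arrives.

Condition also on the epoch's arrivals, features and scout coins, and suppose all its Gram matrices satisfy this bound. The first-position clicks are now independent. The $Y^j_{v,e}$ are therefore independent and unbiased, with $\mathbb E\|Y^j_{v,e}-\theta_v\|^2\le\mathrm{tr}(V^{-1})/4\le\sigma^2$.

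Each coordinate of the error is a weighted sum of centered Bernoulli variables, with squared weights summing to at most $1/\lambda_{\min}(V)$. Hoeffding's inequality gives
$$\Pr(\|Y^j_{v,e}-\theta_v\|>\sigma)\le2d\exp(-20\iota)\le\delta.$$

*Part 2.* Given part 1, the distance bound follows from the triangle inequality, and $S$ contains all scouts in $u$'s cluster. If $m_u\le100\iota^2$, the size bound holds because $u\in S$. Otherwise, by Chernoff's bound, the cluster has at least $m_u/(2\iota)$ scouts except with probability $\exp(-100\iota/8)\le\delta$.

*Part 3.* Condition further on the $Y^0_{v,e}$, and suppose each is within $\sigma$ of its mean. This fixes $S$ and $c$, with $\|\theta_v-c\|\le3\sigma$ on $S$.

For $j\ge1$, let $\bar Y_v^j$ equal $Y^j_{v,e}$ if that vector is within $\sigma$ of $\theta_v$, and $\theta_v$ otherwise. Then $\|\psi(\bar Y_v^j)\|\le1$ on $S$. Cauchy–Schwarz gives $\|\mathbb E\bar Y_v^j-\theta_v\|\le\sigma\sqrt\delta$.

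The tensors $Z_v=\bigotimes_{j=1}^k\psi(\bar Y_v^j)$, $v\in S$, are independent and have norm at most one. Since $\psi$ is affine and the factors are independent, telescoping gives
$$\Big\|\sum_{v\in S}\mathbb EZ_v-\Psi_k\Big\|\le MD\sqrt\delta\le1.$$
Also $\mathbb E\|\sum_v(Z_v-\mathbb EZ_v)\|\le\sqrt{|S|}$. By the bounded differences inequality, this norm exceeds its mean by $4\sqrt{\iota|S|}$ with probability at most $\exp(-8\iota)\le\delta$. Truncation changes nothing when part 1 holds. Symmetrization is an orthogonal projection that fixes $\Psi_k$, so part 3 follows.

There are at most $3(D+1)ME$ bad events, each of probability at most $\delta$. Their union has probability at most $1/T$. ∎

We record a consequence. On $\mathcal E$ we have $\|c-y\|\le2\sigma$, so $\|P\|_{\rm op}^2\le40\sigma^2$ and $\|P^\top P\|\le40\sqrt d\,\sigma^2$. Contraction with a unit tensor does not increase the norm. Hence, simultaneously for all $N\le\iota$ and all unit $A$,
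$$\|\hat W_k-W_k\|\le\eta\sigma^k,\qquad k=0,1,2.\tag{5}$$

*Proof of Lemma 2.* Both $\theta_u$ and $\hat\theta_{u,e}$ are within $s$ of $y$, so $\varepsilon_{u,e}\le2s$. We will also use that projection onto a ball containing $\theta_u$ cannot increase the distance to $\theta_u$.

Suppose a certificate is used. By (1) and (5), $W_0\le2\hat W_0$ and $W_2\le10s^2\hat W_0$. Put
$$Z=\sum_{v\in S}q(\theta_v)^2(\theta_v-\theta_u)=W_1+W_0(y-\theta_u).$$
Assumption 1 gives
$$\|Z\|\le\frac1\gamma\sum_{v\in S}q(\theta_v)^2\|\theta_v-\theta_u\|^2\le\frac{2W_2+2s^2W_0}{\gamma}\le\frac{24s^2\hat W_0}{\gamma}.$$
Using (5) and (1) once more,
$$\|\tilde y-\theta_u\|\le\frac{\|Z\|+\eta(\sigma+s)}{\hat W_0}\le\frac{\|Z\|}{\hat W_0}+\frac{2s^2}{\sigma}.\tag{6}$$

If $\gamma>4\sigma$, then all of $S$ lies in $u$'s cluster. Any certificate then has $Z=0$, so by (6) every ball used in lines 3 and 4 contains $\theta_u$. Lemma 1 with $k=1$ yields
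$$\varepsilon_{u,e}\le\|\bar y-\theta_u\|\le24\sqrt2\,\sigma\sqrt{\iota/|S|}\le340\iota^{3/2}\sigma/\sqrt{m_u}.$$

If $\gamma\le4\sigma$, then $2s\le8s\sigma/\gamma=8\cdot2^{e-f}s^2/\gamma$. With a certificate, the inner projection is within $2s^2/\sigma$ of $\tilde y$. Thus (6) gives $\varepsilon_{u,e}\le24s^2/\gamma+4s^2/\sigma\le40s^2/\gamma$. ∎

*Proof of Lemma 3.* Let $\vartheta_1,\dots,\vartheta_N$ be the centers in question, and note that $N\le H\le\iota$. Put $\nu_j=(\theta_u-\vartheta_j)/\|\theta_u-\vartheta_j\|$. Then
$$\langle\nu_j,x-\vartheta_j\rangle=\langle\alpha_j,\psi(x)\rangle,\qquad \alpha_j=\sqrt2\,\big(\langle\nu_j,c-\vartheta_j\rangle,\ 4\sigma\nu_j\big).$$
Since $\|c-\vartheta_j\|\le5\sigma$, we have $\|\alpha_j\|\le10\sigma$.

Take $A=\bigotimes_j\alpha_j/\|\alpha_j\|$, with $A=1$ if $N=0$. Its polynomial vanishes at every $\vartheta_j$, and $q(\theta_u)\ge(s/(10\sigma))^N$. Every $v\in S$ with $q(\theta_v)\ne0$ has $\|\theta_v-\theta_u\|\le s$. Therefore $W_2\le4s^2W_0$.

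Because $e-f\ge2$, the hypotheses give
$$(10\sigma/s)^{2N+2}\le2^{6(N+1)(e-f)}\le M^{1/8}\le\frac{m_u}{200\iota^2\eta},$$
where the last step uses (3). It follows that
$$W_0\ge\frac{m_u}{100\iota^2}\Big(\frac s{10\sigma}\Big)^{2N}\ge\frac{2\eta\sigma^2}{s^2}.$$
By (5), $\hat W_0\ge\eta\sigma^2/s^2$ and $W_0\le2\hat W_0$. Finally, $\hat W_2\le4s^2W_0+\eta\sigma^2\le9s^2\hat W_0$. ∎

### A.3 Communication Cost Analysis

*Proof of the communication bound in Theorem 1.* Scouts make at most $ME/\iota\le M$ contacts in expectation. The complement of $\mathcal E$ contributes at most one. It remains to count downloads on $\mathcal E$.

All downloads occur at stages in $[E-H,E]$. Both (D2) and (D3) imply $e-f>g$, so each agent downloads at most $1+H/g$ times. This proves the claim if (3) fails or if $J\ge H^2$. Assume from now on that (3) holds and $J<H^2$.

Rule (D1) fires at most once. The quantity $E+g-f$ stays in $[g,H+g]$, never increases, and at least halves whenever (D2) fires. Hence (D2) fires at most $\log(1+H/g)$ times.

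At most $JM^{3/4}$ agents have $m_u<M^{3/4}$. Together they fire (D3) at most $H^3M^{3/4}=O(M)$ times.

Consider any other agent. Suppose (D3) fires at stages $e_1<\dots<e_k$, with preceding downloads $f_1,\dots,f_k$. Then $e_i\le f_{i+1}$, $e_i-f_i\ge2$ and $\sum_i(e_i-f_i)\le H$. Let $N_i$ be the corresponding count in Lemma 3. Since no certificate existed,
$$(N_i+1)(e_i-f_i)>H/48.$$
A center at distance $2^{-x}$ from $\theta_u$ contributes to $N_i$ exactly when $f_i-2\le x<e_i$. Since $f_{i+2}-2\ge e_i$, it contributes at most twice. Thus $\sum_iN_i\le2J$, and Cauchy–Schwarz gives
$$k\sqrt{H/48}\le\sum_{i=1}^k\sqrt{(N_i+1)(e_i-f_i)}\le\sqrt{(2J+k)H}.$$
Therefore $k\le48+\sqrt{96J}$. Together with $k\le H/g$, this completes the proof. ∎

## B Details for the Oblivious Protocols

Each variant below replaces (D3) by a rule that ignores the data. Lemmas 1–3, the counts for (D1) and (D2), and the regret analysis for $\gamma>4\sigma$ remain valid.

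**Known gap.** Download if $4s<\gamma\le4\sigma$. This fires at most once. After line 2, either $\gamma>4\sigma$ or $\gamma\le4s$. In the latter case, $4^e\varepsilon_{u,e}\le2/s\le8/\gamma$. So (2) holds, with $O(M(1+\log(1+H/g)))$ contacts.

**Unknown gap, known $J$.** Download if $e-f>g'$, where $g'=\max\{g,H/(48J)\}$ if (3) holds, and $g'=g$ otherwise. This fires at most $H/g'=O(\min\{J,H/g\})$ times per agent.

The only new case in the regret analysis is $\gamma\le4\sigma$ with $g<e-f\le H/(48J)$. Since $N+1\le J$, Lemma 3 gives a certificate to every agent with $m_u\ge M^{3/4}$. There are at most $JM^{3/4}\le HM^{3/4}$ other agents. By Lemma 2, each has $4^e\varepsilon_{u,e}\le8M^{1/48}/\gamma$. These terms sum to $O(M/\gamma)$, so (2) holds.

**Unknown gap, weaker regret.** Download if $e>2f+g$. Each firing at least doubles $f+g$, so there are at most $\log(1+H/g)$ firings. If $\gamma\le4\sigma$, then
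$$4^e\varepsilon_{u,e}\le2^{e+1}\le2^{g+1}4^f\le32\cdot2^g/\gamma^2.$$
Hence (2) holds with $\gamma^2$ in place of $\gamma$, using $O(M(1+\log(1+H/g)))$ contacts.

*Proof of the upper bounds in Theorem 2.* Take $g=\lfloor\frac12\log\Lambda\rfloor$. For large $M$ we have $g\ge\log(d\iota)$ and $H/g=\Theta(L)$. Since $\sqrt\Lambda\ge\log^{4.5}T$, the right side of (2) is at most $\Lambda R^*(J,\gamma)$. Parts 1, 2 and 3 follow from the first variant, Theorem 1 and the second variant, respectively. ∎

## C Lower Bound Analysis

Throughout this section, $M$ is sufficiently large in terms of $d$, $K$ and $I$.

### C.1 The Hard Instances

Let $x=(1/\sqrt2,\ z/2,\ \zeta/2)$. Here $z$ is a uniform sign, and $\zeta$ is independent and uniform on the unit sphere of $\mathbb R^{d-2}$, omitted if $d=2$. Then $\mathbb E[xx^\top]\succeq\mathrm{Id}/(4d)$, so Assumption 3 holds.

Let $\theta_u=(\sqrt2p_u,\mu_u,0)$, with *intercept* $p_u\in[1/4,1/2]$ and *slope* $|\mu_u|\le1/4$. An item is attractive with probability $p_u+\mu_uz/2\in[1/8,5/8]$. We use two facts.

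**(F1)** Call a round *mixed* if both signs occur among its items, which has probability at least $1/2$. Since $I>K$, every list in a mixed round contains an item and omits another of the opposite sign. Swapping them gains at least $c_0\epsilon$ under one of the slopes $\pm\epsilon$, where $c_0=(3/8)^{K-1}$. So the list's regrets under these two slopes sum to at least $c_0\epsilon$.

**(F2)** Give each user an i.i.d. *tape*, whose $j$th entry holds all features and attraction indicators for its $j$th visit. The Kullback–Leibler divergence of one entry under slope $\pm\epsilon$ from one under slope $0$ is at most $I\epsilon^2/(4p_u(1-p_u))\le2I\epsilon^2$. By Pinsker's inequality, the TV for $m$ entries is at most $\epsilon\sqrt{Im}$.

In a *grouped instance*, the users form $J$ fixed groups of size at most $2M/J$. Group $j$ has intercept $1/4+j/(4J)$ and a common slope. Such instances belong to $\mathcal P(J,1/(4J))$.

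*Proof of Proposition 1.* Consider $G$ groups of size at most $2M/G$, with independent uniform slopes in $\{\pm\epsilon\}$. Let $T'\le\min\{T,G/(200I\epsilon^2)\}$. By the divergence bound in (F2), setting one group's slope to zero changes the law of all data from the first $T'$ rounds by at most $\epsilon\sqrt{2IT'/G}\le1/10$ in TV. Flipping its sign therefore changes that law by at most $1/5$. By (F1), each of these rounds has average regret at least $c_0\epsilon/5$.

Grouped instances with $G=J$, $T'=T$ and $\epsilon=\sqrt{J/(200IT)}$ give regret $\Omega(\sqrt{JT})$.

Next take $G=M$, all intercepts $1/2$, $\epsilon=\max\{\gamma,\sqrt{M/(200IT)}\}$ and $T'=\lfloor M/(200I\epsilon^2)\rfloor$. These instances lie in $\mathcal P(2,\gamma)$. They give regret $\Omega(M/\epsilon)=\Omega(\min\{M/\gamma,\sqrt{MT}\})$. ∎

### C.2 Forcing Contacts in a Window

Let $a\ge M$ and $2a\le b\le n$. The *window* $(a,b]$ consists of the rounds $t$ with $Ma<t\le Mb$. The *view* $V_u$ comprises:

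- all arrivals and all random bits of the algorithm;
- the first $\lfloor2b\rfloor$ entries of $u$'s tape;
- the first $\lfloor2a\rfloor$ entries of every other tape.

**Lemma 4.** Fix the intercepts, and let $Q,Q'$ be priors on the slopes. Suppose that for every $u$:

1. $Q(\mu_u=0)\ge1/2$, and $Q'(\mu_u=\epsilon)$ and $Q'(\mu_u=-\epsilon)$ are both at least $\omega>0$.
2. The laws $P_u^\pm$ of $V_u$ under $Q'(\cdot\mid\mu_u=\pm\epsilon)$ are within TV $1/10$ of its law $P_u^0$ under $Q(\cdot\mid\mu_u=0)$.

If the average regret under $Q'$ is at most $c_0\omega\epsilon bM/40$, then the expected number of contacts in the window under $Q$ is at least $M/4$.

*Proof.* Let $F_u$ be the event that $u$ makes no contact in the window, and let $h_u$ be its probability under $Q(\cdot\mid\mu_u=0)$. Let $G_u$ be the event that:

- no user arrives more than $2a$ times by round $Ma$;
- $u$ arrives at most $2b$ times by round $Mb$;
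- $u$ has at least $b/8$ mixed rounds in the window.

The last count is binomial with mean at least $b/4-1$. Since $a\ge M$, Chernoff bounds give $\Pr(G_u)\ge9/10$, whatever the slopes are.

When the first two conditions hold, $V_u$ suffices to simulate the whole system through round $Ma$. It then suffices to simulate $u$ until its next contact or the end of the window. Hence $F_u\cap G_u$ is determined by $V_u$, and on this event so are $u$'s lists in the window.

The common part $\min(P_u^+,P_u^-)$ gives this event mass at least $h_u-3/10$. By (F1), the expected regrets of $u$ under the two conditionings sum to at least $c_0\epsilon(b/8)(h_u-3/10)$. The regret under $Q'$ is therefore at least
$$\frac{c_0\omega\epsilon b}{8}\sum_u(h_u-3/10).$$
The hypothesis forces $\sum_uh_u\le M/2$. Under $Q$, the expected number of contacts is then at least $\frac12\sum_u(1-h_u)\ge M/4$. ∎

### C.3 The Cost with a Known Gap

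Suppose the algorithm is $\Lambda$-optimal at $(J,1/(4J))$. Since $T\ge M^3$, its regret on grouped instances is at most $5\Lambda\sqrt{JT}$.

Put $k=\lfloor\log_4(L/12)\rfloor$, which is at least one because $L\ge48$. For $i\in[k]$, define
$$a_i=nM^{-4^{-i}},\qquad b_i=nM^{-4^{-i-1}},\qquad \epsilon_i=\sqrt{\frac J{600IMa_i}}.$$
The windows are disjoint, with $a_i\ge M$ and $2\le b_i/a_i\le M/J$.

Let $Q=Q'$ draw each group's slope independently. The slope is zero with probability $1/2$, and equals each of the $2k$ values $\pm\epsilon_i$ with probability $\omega=1/(4k)$.

For window $i$, the view $V_u$ contains at most $4a_iM/J+2b_i\le6a_iM/J$ entries from $u$'s group. Conditioning on $\mu_u$ does not affect other groups. Thus (F2) gives condition 2 of Lemma 4. Moreover,
$$\epsilon_ib_iM=M^{4^{-i-1}}\sqrt{JT/(600I)}\ge\Lambda^3\sqrt{JT/(600I)}.$$
Since $k\le\Lambda$ and $\Lambda\ge\log^9M$, the regret hypothesis of Lemma 4 holds for large $M$.

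Summing over the windows gives $kM/4=\Omega(M\log L)$ contacts on average under $Q$, and hence on some instance. This bound applies to all three parts of Theorem 2.

### C.4 The Additional Cost of an Unknown Gap

Now suppose the algorithm is $\Lambda$-optimal at $(J,\gamma)$ for every $\gamma$. Set all intercepts to $1/2$. For an integer $1\le k\le L/48$, put $r=16k$ and $B=M^{1/(8k)}$. Then
$$r\le\Lambda,\qquad B\ge\Lambda^6,\qquad B^r=M^2.$$
For $i\in[k]$, define
$$\beta_i=\frac{M^{1/4}}{\sqrt n\,B^{2(i-1)}},\qquad \epsilon_i=\frac{\beta_i}B,\qquad a_i=\frac1{B^2\beta_i^2},\qquad b_i=\frac{B^2}{800I\beta_i^2}.$$
We have $\beta_1\le1/4$, $a_1\ge nM^{-3/4}\ge M$, $2a_i\le b_i$, $b_i\le a_{i+1}$ for $i<k$, and $b_k\le n$. These are therefore $k$ disjoint valid windows.

Let $\xi_j=\cos((2j-1)\pi/(2r))$, $j\in[r]$, be the Chebyshev nodes. Their spacing is at least $4/r^2$, and $|\xi_j|\ge1/r$ because $r$ is even. Their Lagrange basis is
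$$\ell_j(x)=\frac1r\Big(1+2\sum_{m=1}^{r-1}\mathsf T_m(\xi_j)\mathsf T_m(x)\Big),$$
where $\mathsf T_m$ is the $m$th Chebyshev polynomial. On $[-1,1]$ we have $|\mathsf T_m|\le1$ and $|\mathsf T_m'|\le m^2$, so $|\ell_j'|\le r^2$ there.

For a nonempty set $\mathcal K\subseteq[k]$ of *levels*, define
$$\varrho_{\mathcal K}=\frac12\delta_0+\frac1{2r|\mathcal K|}\sum_{l\in\mathcal K}\sum_{j=1}^r\delta_{\beta_l\xi_j},$$
where $\delta_x$ is the point mass at $x$.

**Lemma 5.** Suppose $1+r|\mathcal K|\le J$ and the slopes are i.i.d. from $\varrho_{\mathcal K}$. For each $i\in\mathcal K$, the expected number of contacts in window $i$ is at least $M/4$.

*Proof.* Write $\varrho=\varrho_{\mathcal K}$, and drop the index $i$ from $\beta,\epsilon,a,b$. We construct two alternatives that have a comparatively large gap but look like $\varrho$ at the start of the window.

*Matching moments.* Let $\varrho_{\rm in}$ be the restriction of $\varrho$ to $[-\epsilon,\epsilon]$. It consists of the atom at zero and the levels after $i$, and has mass $w\ge1/2$. Define
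$$\varrho^\pm=\varrho-\varrho_{\rm in}+w\delta_{\pm\epsilon}+\sum_{j=1}^rc_j^\pm\delta_{\beta\xi_j},\qquad c_j^\pm=\int\big(\ell_j(x/\beta)-\ell_j(\pm1/B)\big)\,d\varrho_{\rm in}(x).$$
For any polynomial $h$ of degree below $r$, Lagrange interpolation gives
$$\sum_jc_j^\pm h(\beta\xi_j)=\int h\,d\varrho_{\rm in}-wh(\pm\epsilon).$$
So $\varrho^\pm$ and $\varrho$ have the same moments of orders $0,\dots,r-1$. Also $|c_j^\pm|\le2r^2/B\le1/(2rk)$, which is at most the mass of each atom of level $i$. Hence $\varrho^\pm$ are probability measures with at most $J$ atoms.

We apply Lemma 4 with
$$Q=\varrho^{\otimes M},\qquad Q'=\tfrac12(\varrho^+)^{\otimes M}+\tfrac12(\varrho^-)^{\otimes M},\qquad\omega=\tfrac14.$$
Condition 1 holds. Given $\mu_u=\pm\epsilon$ under $Q'$, the other slopes are i.i.d. from $\varrho^\pm$.

*Regret under the alternatives.* Within a level $l\le i$, atoms are at least $4\beta_l/r^2$ apart and have absolute value at least $\beta_l/r$. Atoms of later levels, and the atom $\pm\epsilon$, have absolute value at most $\beta_l/B$. Every instance drawn from $Q'$ therefore lies in $\mathcal P(J,\beta/r^2)$.

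Since $M/\beta\ge M^{1/4}\sqrt T\ge\sqrt{JT}$, the regret on such an instance is at most
$$\frac{2\Lambda r^2M}{\beta}\le\frac{2\Lambda^3M}{\beta}\le\frac{c_0BM}{128000\,I\beta}=\frac{c_0\omega\epsilon bM}{40},$$
for large $M$. This is the regret hypothesis of Lemma 4.

*Closeness of the views.* Another user contributes $m=I\lfloor2a\rfloor$ items to $V_u$. For item $j$, with sign $z_j$ and attraction indicator $w_j$, put $\chi_j=z_j(2w_j-1)$. Under slope zero, the $\chi_j$ are independent uniform signs. The likelihood ratio of slope $\mu$ to slope zero is $\prod_j(1+\mu\chi_j)$.

Let $\Delta_l=\int\mu^l\,d(\varrho^\pm-\varrho)$. Then $\Delta_l=0$ for $l<r$. Also $|\Delta_l|\le2\beta^l$, because the two measures agree outside $[-\beta,\beta]$.

The products $\prod_{j\in U}\chi_j$, $U\subseteq[m]$, are orthonormal under slope zero. The two mixture likelihood ratios therefore have squared $L^2$ distance
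$$\sum_{l\ge r}\binom ml\Delta_l^2\le4\sum_{l\ge r}\frac{(2I/B^2)^l}{l!}\le4\exp(2I)B^{-2r}=4\exp(2I)M^{-4}.$$
Each other user thus contributes at most $\exp(I)M^{-2}$ in TV, and together they contribute at most $1/20$. By (F2), $u$'s own tape contributes at most $\epsilon\sqrt{2Ib}=1/20$. This proves condition 2, and Lemma 4 applies. ∎

*Proof of the remaining lower bounds in Theorem 2.* If $J\le16$, they follow from Section C.3. Assume $J\ge17$.

For part 2, take
$$k=\min\{\lfloor\sqrt{J-1}/4\rfloor,\lfloor L/48\rfloor\},\qquad\mathcal K=[k].$$
Then $1+rk\le J$. Lemma 5 forces $M/4$ contacts in each of $k$ disjoint windows under a single prior. Some instance with at most $J$ clusters therefore has $\mathrm{Com}(T)\ge kM/4=\Omega(M\min\{\sqrt J,L\})$.

For part 3, take
$$k=\min\{\lfloor(J-1)/16\rfloor,\lfloor L/48\rfloor\},$$
and apply Lemma 5 separately with $\mathcal K=\{i\}$ for each $i\in[k]$. For an oblivious algorithm, the expected number of contacts in a window is the same on every instance. The $k$ bounds therefore add, giving $\mathrm{Com}(T)\ge kM/4=\Omega(M\min\{J,L\})$.

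Combining each bound with the $\Omega(M\log L)$ bound of Section C.3 completes the proof. ∎
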